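# Global Convergence of an Unpenalized Domain Decomposition Method for Planar Elliptic Control Problems with Monotone Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**—The unpenalized domain decomposition gradient method of Gunzburger and Lee is studied for semilinear elliptic equations in the plane. The nonlinearity is smooth, strongly monotone, and globally Lipschitz, but need not be small. In the main case, a Neumann control acts on one boundary arc of a smooth simply connected domain and the state is matched on a disjoint arc, so that the problem is nonconvex in general and severely ill-posed. With small constant steps or Armijo steps, the matching error and the interface jump tend to zero for every target, starting guess, and fixed weight between the two. The controls converge strongly if and only if the target is attainable. Moreover, $n$ steps from zero reach, up to a factor independent of $n$ and of the target, the global minimum of the penalized problem with penalty of order $1/n$. The proof rests on a new convergence theorem for nonlinear Landweber iteration that does not require the tangential cone condition. Examples show that this condition can fail for the problems considered, and that the comparison with the global minimum, with a constant uniform over the nonlinearities, is false in three dimensions.

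**Keywords**—Optimization problems for partial differential equations, Nonoverlapping domain decomposition, Nonlinear Landweber iteration, Carleman estimates.

## 1. INTRODUCTION

We prove a global convergence theorem for a gradient method that solves a control problem and couples the subdomains of a decomposition at the same time. The method is due to Gunzburger and Lee [1] and builds on the optimization based decompositions of [2–4]. The interface flux is treated as an additional control, and the jump of the state across the interface is added to the objective with a weight $1/\sigma$.

The analysis in [1] concerns Poisson's equation with penalty terms on all controls, and the given problem is recovered in the limit $\sigma\to0$. Gunzburger and Lee observe that penalties keep the iteration from its real goal. They therefore propose an unpenalized method, for which they give no convergence result. They also name nonlinear equations as a reason for their approach. Three questions arise for such equations:

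- does the unpenalized method reach its goal from an arbitrary starting guess;
- can $\sigma$ be kept fixed; and
- how do the iterates compare with the global minimizers of the penalized problems?

We answer these questions for $-\Delta u+b(x,u)$ in the plane, where $b_u$ is Lipschitz in $u$ and lies between two positive constants. We treat distributed control and observation on the whole domain, as in [1]. Our main case is the much harder one of control and observation on two disjoint boundary arcs of a smooth simply connected domain. Under a standard step size rule, the first two answers are yes. For the third, the $n$th iterate started from zero is globally optimal, up to a constant factor, for a penalty of order $1/n$. No smallness of the nonlinearity or of the data is assumed.

Matching functionals for semilinear equations are nonconvex and may have several global minimizers [5]. Global optimality of a stationary point can be certified when its adjoint state is small relative to the penalty [6]. Without a penalty, the gradient method is a nonlinear Landweber iteration for an equation $G(z)=y$. Its standard theory, due to Hanke, Neubauer, and Scherzer [7], assumes the tangential cone condition

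$$\|G(z')-G(z)-G'(z)(z'-z)\|\le c\,\|G(z')-G(z)\| \tag{1}$$

near a solution, with $c<1/2$. Kindermann [8] obtains local convergence under weaker conditions, which include (1) with $c<1$. A version of (1) is verified in [9] for a semilinear equation with distributed data. In our main case, (1) can fail in every ball about a solution, for every $c<1$.

Other approaches change the method. Range invariance conditions give convergence of variational and Newton type methods [10]. The convexification method for quasilinear Cauchy problems [11,12] minimizes a different, Carleman weighted functional on an a priori bounded set. For semilinear heat equations, controls have been obtained by a fixed point argument [13] and by a least-squares method with a special descent direction [14]. We know of no earlier convergence proof, even a local one, for the plain gradient method in our main case.

Our proof has two parts. The first is an abstract theorem under a condition that mixes (1) with range invariance, one scale at a time. The second is the verification of that condition by estimating the state and the adjoint state with reciprocal exponential weights. This is possible because, in the plane, harmonic functions without critical points are limiting Carleman weights, an idea we take from work on Calderón's problem [15,16]. The weights occur only in the proof. The analysis is at the continuous level, and its constants are large when the nonlinearity is strong.

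The paper is organized as follows. Section 2 defines the problems and the gradient method and states the main result, Theorem 1. Section 3 contains its proof. Section 4 shows that (1) can fail and that the uniform comparison with the global minimum does not extend to three dimensions.

## 2. OPTIMIZATION OF THE UNPENALIZED FUNCTIONAL

### 2.1. The Model Problems

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. We write $(\cdot,\cdot)_S$ and $\|\cdot\|_S$ for the inner product and norm of $L^2(S)$. The function $b(x,u)$ is measurable in $x$, is $C^1$ in $u$, and satisfies

$$b(x,0)=0,\qquad \beta_0\le b_u\le\beta_1,\qquad |b_u(x,u)-b_u(x,v)|\le\beta_2|u-v|, \tag{2}$$

with $\beta_0>0$. The control $f$ acts on a set $\omega$ and the state is matched on a set $O$. There are two cases.

CASE B (boundary control). The state equation is

$$-\Delta u+b(x,u)=0\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial n}=f\ \text{ on }\omega,\qquad \frac{\partial u}{\partial n}=0\ \text{ on }\Gamma\setminus\omega .$$

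Here $\Gamma$ is a $C^\infty$ Jordan curve, and $\omega$ and $O$ are any two disjoint closed arcs of $\Gamma$ of positive length. We also allow $\Omega$ to be the image of a rectangle under a map that is conformal near the closed rectangle, with $\omega$ and $O$ the images of two opposite sides. We set $\bar H=H^1(\Omega)$.

CASE D (distributed control). The state equation is $-\Delta u+b(x,u)=f$ in $\Omega$, with $u=0$ on $\Gamma$. Here $\omega=O=\Omega$ and $\bar H=H^1_0(\Omega)$.

In both cases, the state $\bar u=\bar u(f)\in\bar H$ is defined by

$$(\nabla\bar u,\nabla v)_\Omega+(b(\cdot,\bar u),v)_\Omega=(f,v)_\omega,\qquad\forall\,v\in\bar H. \tag{3}$$

Given $U\in L^2(O)$, let

$$\mathcal J(f)=\frac12\|\bar u(f)-U\|_O^2,\qquad \mathcal J_\gamma(f)=\mathcal J(f)+\frac\gamma2\|f\|_\omega^2 .$$

PROBLEM 1. Minimize $\mathcal J(f)$ over $f\in L^2(\omega)$.

We call $U$ *attainable* if $\mathcal J(f)=0$ for some $f$. In Case B, finding such an $f$ is a Cauchy problem for the semilinear equation.

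Let $\Omega$ be partitioned into Lipschitz subdomains $\Omega_1,\dots,\Omega_N$, with interface $\Gamma_0=\Omega\cap\bigcup_i\partial\Omega_i$. Cross points are allowed, and so is $N=1$. Almost every point of $\Gamma_0$ lies on exactly two boundaries $\partial\Omega_i$ and $\partial\Omega_j$, $i<j$, and there we set $[v]=v_i-v_j$. Let $H=\prod_iH^1(\Omega_i)$, with the added condition $v=0$ on $\Gamma$ in Case D, and let

$$a(u,v)=\sum_i(\nabla u_i,\nabla v_i)_{\Omega_i}.$$

In Case D, we also admit $\beta_0=0$ if every $\partial\Omega_i\cap\Gamma$ has positive length. Thus, $a(v,v)+\beta_0\|v\|_\Omega^2$ is always coercive on $H$.

For $z=(f,g)$ in $X=L^2(\omega)\times L^2(\Gamma_0)$, the decomposed state $u=u(z)\in H$ is defined by

$$a(u,v)+(b(\cdot,u),v)_\Omega=(f,v)_\omega+(g,[v])_{\Gamma_0},\qquad\forall\,v\in H. \tag{4}$$

These are $N$ independent subdomain problems. Both (3) and (4) are uniquely solvable by strong monotonicity. For fixed $\sigma>0$, let

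$$\mathcal F_\sigma(z)=\frac12\|u(z)-U\|_O^2+\frac1{2\sigma}\|[u(z)]\|_{\Gamma_0}^2,\qquad \mathcal E_{\sigma,\gamma}(z)=\mathcal F_\sigma(z)+\frac\gamma2\|z\|_X^2 .$$

PROBLEM 2. Minimize $\mathcal F_\sigma(z)$ over $z\in X$.

In Case D with $b=0$ and $N=2$, this is Problem 6 of [1]. In Sections 2 and 3, $C$ and $c$ denote positive constants that depend only on $\Omega$, $\omega$, $O$, the partition, $\sigma$, $\beta_0$, and $\beta_1$.

### 2.2. The Relation between the Two Problems

We use two regularity results for a bounded Lipschitz domain $D$; see [17–19]. Let $\psi\in H^1(D)$ with $\Delta\psi\in L^2(D)$.

- If $\psi=0$ on $\partial D$, or if $\partial\psi/\partial n\in L^2(\partial D)$, then $\psi\in H^{3/2}(D)$.
- If $\psi\in H^{3/2}(D)$, then $\partial\psi/\partial n\in L^2(\partial D)$.

Both hold with the corresponding norm estimates.

LEMMA 1.

1. *Let $q\in L^2(\Omega)$ and $\varphi\in L^2(\Gamma)$, with $\varphi=0$ in Case D. Suppose $\psi\in\bar H$ satisfies $a(\psi,v)=(q,v)_\Omega+(\varphi,v)_\Gamma$ for all $v\in\bar H$. Then there is a $\mu\in L^2(\Gamma_0)$ with $\|\mu\|_{\Gamma_0}\le C(\|q\|_\Omega+\|\varphi\|_\Gamma+\|\psi\|_H)$ and*

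$$a(\psi,v)=(q,v)_\Omega+(\varphi,v)_\Gamma+(\mu,[v])_{\Gamma_0},\qquad\forall\,v\in H.$$

2. *Let $\beta_0\le W\le\beta_1$. If $e\in H$ satisfies $a(e,v)+(We,v)_\Omega=0$ for all $v\in\bar H$, then*

$$\|e\|_\Omega+\|e\|_\Gamma\le C\|[e]\|_{\Gamma_0}. \tag{5}$$

PROOF. In Part 1, we have $\psi\in H^{3/2}(\Omega)$. Hence each $\mu_i=\partial\psi/\partial n_i$ lies in $L^2(\partial\Omega_i)$ and obeys the stated bound. Green's formula gives

$$a(\psi,v)=(q,v)_\Omega+\sum_i(\mu_i,v_i)_{\partial\Omega_i},\qquad\forall\,v\in H.$$

Taking smooth $v\in\bar H$ shows that $\mu_i+\mu_j=0$ almost everywhere on the common interface and, in Case B, that $\mu_i=\varphi$ on $\partial\Omega_i\cap\Gamma$. This proves Part 1.

For Part 2, let $\psi\in\bar H$ solve $a(\psi,v)+(W\psi,v)_\Omega=(e,v)_\Omega+(e,v)_\Gamma$ for all $v\in\bar H$. Apply Part 1 with $q=e-W\psi$ and $\varphi=e|_\Gamma$, and take $v=e$. We obtain

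$$0=\|e\|_\Omega^2+\|e\|_\Gamma^2+(\mu,[e])_{\Gamma_0},\qquad \|\mu\|_{\Gamma_0}\le C(\|e\|_\Omega+\|e\|_\Gamma),$$

and (5) follows. ∎

Part 1, applied to $\bar u(f)$, gives an interface flux $\bar g(f)$ such that

$$u(f,\bar g(f))=\bar u(f),\qquad \mathcal F_\sigma(f,\bar g(f))=\mathcal J(f),\qquad \|\bar g(f)\|_{\Gamma_0}\le C\|f\|_\omega. \tag{6}$$

Part 2 applies to $e=u(f,g)-\bar u(f)$, with $W$ a difference quotient of $b$. It gives

$$\mathcal J(f)\le C\mathcal F_\sigma(f,g),\qquad\forall\,(f,g)\in X. \tag{7}$$

### 2.3. The Sensitivity and Adjoint Equations

Let $Y=L^2(O)\times L^2(\Gamma_0)$. Norms and inner products without a subscript are those of $X$ or $Y$. Define $P:H\to X$ and $Q:H\to Y$ by

$$Pv=(v|_\omega,[v]),\qquad Qv=(v|_O,\sigma^{-1/2}[v]).$$

With $G(z)=Qu(z)$ and $y=(U,0)$, we have $\mathcal F_\sigma(z)=\frac12\|G(z)-y\|^2$.

By a *potential* we mean a measurable function on $\Omega$ with values in $[\beta_0,\beta_1]$. Given potentials $V$ and $W$, $h\in X$, and $r\in Y$, define $w,\lambda\in H$ by

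$$a(w,v)+(Ww,v)_\Omega=(h,Pv),\qquad\forall\,v\in H, \tag{8}$$

$$a(\lambda,v)+(V\lambda,v)_\Omega=(r,Qv),\qquad\forall\,v\in H. \tag{9}$$

Set $A_Wh=Qw$. Then $A_V^*r=P\lambda$, and the norms of all these operators are at most a constant $L\le C$. Taking $v=\lambda$ in (8) and $v=w$ in (9) yields

$$((A_V-A_W)h,r)=\int_\Omega(W-V)\,w\lambda\,d\Omega. \tag{10}$$

Let $u=u(z)$ and $u'=u(z')$. Subtracting their equations gives

$$G(z')-G(z)=A_W(z'-z),\qquad W=\int_0^1b_u(\cdot,u+s(u'-u))\,ds. \tag{11}$$

For this $W$ and $V=b_u(\cdot,u)$, identity (10) and the embedding $H\subset L^4(\Omega)$ give

$$\|A_V-A_W\|\le C\|V-W\|_\Omega\le L_2\|z'-z\|,\qquad L_2=C\beta_2. \tag{12}$$

Hence $G$ is differentiable, with $G'(z)=A_V$, and $G'$ is continuous by the same estimate. In particular, $\nabla\mathcal F_\sigma(z)=P\lambda$, where $\lambda$ solves (9) with $r=G(z)-y$.

### 2.4. A Gradient Method

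The method of [1, Section 3.2] takes the following form.

ALGORITHM 1.

1. Choose $z_0=(f_0,g_0)\in X$.
2. For $n=0,1,2,\dots$,

   (a) compute $u=u(z_n)$ from (4);

   (b) compute $\lambda\in H$ from the subdomain problems
   $$a(\lambda,v)+(b_u(\cdot,u)\lambda,v)_\Omega=(u-U,v)_O+\frac1\sigma([u],[v])_{\Gamma_0},\qquad\forall\,v\in H;$$

   (c) set $f_{n+1}=f_n-\alpha_n\lambda|_\omega$ and $g_{n+1}=g_n-\alpha_n[\lambda]$.

We require the step sizes $\alpha_n>0$ to satisfy

$$\mathcal F_\sigma(z_{n+1})\le\mathcal F_\sigma(z_n)-\frac{\alpha_n}2\|\nabla\mathcal F_\sigma(z_n)\|^2,\qquad T_n:=\sum_{k<n}\alpha_k\to\infty. \tag{13}$$

Such steps exist. With $r_n=G(z_n)-y$ and $d_n=\nabla\mathcal F_\sigma(z_n)$, (11) and (12) give

$$\|r_{n+1}\|^2\le\|r_n\|^2-\alpha_n\|d_n\|^2\left(2-\alpha_n(L^2+2L_2\|r_n\|)\right).$$

Thus (13) holds for any constant step $\alpha\le(L^2+2L_2\|r_0\|)^{-1}$. It also holds for Armijo backtracking, in which a fixed trial step is halved until the inequality in (13) is met. In both cases, $T_n$ is comparable to $n$.

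THEOREM 1. *Consider Case B or Case D under assumption (2). Let $\sigma>0$ and $U\in L^2(O)$ be arbitrary, and let Algorithm 1 use steps satisfying (13).*

1. *For every $z_0$, we have $\mathcal F_\sigma(z_n)\to0$ and $\mathcal J(f_n)\to0$.*
2. *If $U$ is attainable, the control $f^*$ with $\mathcal J(f^*)=0$ is unique and, for every $z_0$,*
$$z_n\to(f^*,\bar g(f^*))\ \text{ in }X,\qquad u(z_n)\to\bar u(f^*)\ \text{ in }H,\qquad \mathcal F_\sigma(z_n)=o(1/T_n).$$
*If $U$ is not attainable, then $\|f_n\|_\omega\to\infty$.*
3. *Let $z_0=0$, $n\ge1$, and $\gamma=1/T_n$. Then*
$$\mathcal E_{\sigma,\gamma}(z_n)\le C\inf_{z\in X}\mathcal E_{\sigma,\gamma}(z),\qquad \mathcal J_\gamma(f_n)\le C\inf_{f\in L^2(\omega)}\mathcal J_\gamma(f). \tag{14}$$
*The constant is independent of $n$, $U$, and the steps. It depends on $b$ only through $\beta_0$ and $\beta_1$.*

The statements about $\mathcal J$ and $\mathcal J_\gamma$ concern the undecomposed state, although $\sigma$ is fixed.

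## 3. CONVERGENCE OF THE GRADIENT METHOD

### 3.1. An Abstract Convergence Theorem

THEOREM 2. *Let $X$ and $Y$ be real Hilbert spaces and let $G:X\to Y$ be differentiable. Let $\mathcal A$ be a set of linear operators from $X$ to $Y$, of norm at most $L>0$, with the following properties.*

(H1) *For all $z$ and $z'$, we have $G'(z)\in\mathcal A$, and $G(z')-G(z)=B(z'-z)$ for some $B\in\mathcal A$.*

(H2) *There is a nondecreasing function $\eta\ge0$ on some interval $(0,t_0]$, with $\int_0^{t_0}\eta(t)^2\,dt/t<\infty$, such that*

$$|((A-B)h,r)|\le\eta(t)\,\big(\|Bh\|+t\|h\|\big)\big(\|r\|+t^{-1}\|A^*r\|\big) \tag{15}$$

*for all $A,B\in\mathcal A$, $h\in X$, $r\in Y$, and $0<t\le t_0$.*

*Given $y\in Y$ and $z_0\in X$, let $r_n=G(z_n)-y$, $d_n=G'(z_n)^*r_n$, and $z_{n+1}=z_n-\alpha_nd_n$, where $\alpha_n>0$,*

$$\alpha_n\|d_n\|^2\le\|r_n\|^2-\|r_{n+1}\|^2, \tag{16}$$

*and $T_n=\sum_{k<n}\alpha_k\to\infty$. Then the following hold.*

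1. *There is a $K$, depending only on $L$ and $\eta$, such that for all $n$ and all $\hat z\in X$,*
$$T_n\|r_n\|^2+\|z_n-\hat z\|^2\le K\left(\|z_0-\hat z\|^2+T_n\|G(\hat z)-y\|^2\right). \tag{17}$$
2. *If $y\in G(X)$, then $z_n$ converges strongly to a solution of $G(z)=y$, and $T_n\|r_n\|^2\to0$.*
3. *If some member of $\mathcal A$ has dense range, then $r_n\to0$ for every $y$.*

REMARK. If the two terms in parentheses that contain $t$ are deleted, (15) becomes $\|(A-B)h\|\le\eta\|Bh\|$, a form of (1). If only those terms are kept, it becomes a range invariance condition. Condition (15) allows both kinds of error. Since $\eta(t)\to0$ as $t\to0$, smallness is obtained by choosing the scale $t$, with no restriction on the distance to a solution.

PROOF. After decreasing $t_0$, we may assume that $\eta(t_0)\le1/16$ and $t_0\le L$. Let

$$\kappa=\frac{t_0}{2L}\le\frac12,\qquad S=\sum_{j\ge0}\eta(2^{-j}t_0)^2<\infty.$$

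By (16), $\rho_n=\|r_n\|$ is nonincreasing, and the Cauchy–Schwarz inequality gives

$$\|z_n-z_m\|\le T_n^{1/2}\rho_m,\qquad n\ge m. \tag{18}$$

*Part 1.* Let $\hat r=G(\hat z)-y$, $e_k=\|z_k-\hat z\|$, and $E_k=\max_{j\le k}e_j$. Let $m$ be the first index with $\rho_m\le16\|\hat r\|$, or $m=\infty$ if there is none.

Fix $k<m$ and put $h=z_k-\hat z$. By (H1), $r_k-\hat r=Bh$ for some $B\in\mathcal A$. Since $\|\hat r\|<\rho_k/16$,

$$(r_k,Bh)\ge\tfrac{15}{16}\rho_k^2,\qquad \|Bh\|\le\tfrac{17}{16}\rho_k,\qquad 0<\rho_k\le2Le_k .$$

Choose $t=\kappa\rho_k/E_k$. Since $E_k\ge e_0\ge\rho_0/(2L)$, we have

$$t\le s_k:=t_0\rho_k/\rho_0\le t_0,\qquad \|Bh\|+t\|h\|\le2\rho_k .$$

Write $\eta_k=\eta(s_k)$. Condition (15) with $A=G'(z_k)$ and $r=r_k$ gives

$$(d_k,h)\ge\frac34\rho_k^2-\frac2\kappa\eta_kE_k\|d_k\|.$$

Also, $\alpha_k\|d_k\|^2\le\rho_k^2$ by (16). Therefore

$$e_{k+1}^2=e_k^2-2\alpha_k(d_k,h)+\alpha_k^2\|d_k\|^2\le e_k^2-\frac12\alpha_k\rho_k^2+\frac4\kappa\alpha_k\eta_kE_k\|d_k\|.$$

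Young's inequality yields

$$e_{k+1}^2+\frac14\alpha_k\rho_k^2\le e_k^2+\frac{16}{\kappa^2}\varepsilon_kE_k^2,\qquad \varepsilon_k:=\eta_k^2\,\frac{\alpha_k\|d_k\|^2}{\rho_k^2}. \tag{19}$$

The sum of the $\varepsilon_k$ has a bound that does not depend on the trajectory. Indeed, (16) gives

$$\varepsilon_k\le\eta(s_k)^2\,\frac{s_k^2-s_{k+1}^2}{s_k^2}.$$

The indices with $2^{-j-1}t_0<s_k\le2^{-j}t_0$ are consecutive. By telescoping, they contribute at most $4\eta(2^{-j}t_0)^2$. Hence $\sum_{k<m}\varepsilon_k\le4S$.

By (19), $E_{k+1}^2\le(1+16\varepsilon_k/\kappa^2)E_k^2$. Let $K_0=\exp(64S/\kappa^2)$. Iterating this inequality and then summing (19), we obtain, for finite $n\le m$,

$$E_n^2\le K_0e_0^2,\qquad T_n\rho_n^2\le\sum_{k<n}\alpha_k\rho_k^2\le4\left(1+\frac{64SK_0}{\kappa^2}\right)e_0^2. \tag{20}$$

This proves (17) for $n\le m$. For $n>m$, we have $\rho_n\le16\|\hat r\|$ and, by (18), $e_n\le e_m+16T_n^{1/2}\|\hat r\|$. So (17) holds for these $n$ as well.

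*Part 2.* Choose $\hat z$ with $\hat r=0$. If $m$ is finite, then $r_m=0$ and the iteration is stationary from then on. Assume that $m=\infty$. By (20), $E=\sup_ke_k$ and $\sum_k\alpha_k\rho_k^2$ are finite, and $\rho_n\to0$. By (19), $e_k$ converges. For $n>j$,

$$T_n\rho_n^2\le T_j\rho_n^2+\sum_{k\ge j}\alpha_k\rho_k^2,$$

so $T_n\rho_n^2\to0$.

To show that $z_n$ is a Cauchy sequence, we adapt the argument of [7]. For $k<n$, apply (15) with $A=G'(z_k)$, $r=r_k$, $h=z_n-\hat z$, $Bh=r_n$, and $t=\kappa\rho_k/E\le s_k$. Since $\rho_n\le\rho_k$,

$$\alpha_k|(d_k,z_n-\hat z)|\le2\alpha_k\rho_k^2+\frac{2E}\kappa\alpha_k\eta_k\|d_k\|=2\alpha_k\rho_k^2+\frac{2E}\kappa(\alpha_k\rho_k^2)^{1/2}\varepsilon_k^{1/2}.$$

The right-hand side is summable in $k$ and independent of $n$. Thus $(z_n-z_j,z_n-\hat z)\to0$ as $j\to\infty$, uniformly in $n>j$. The identity

$$\|z_n-z_j\|^2=e_j^2-e_n^2+2(z_n-z_j,z_n-\hat z)$$

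now shows that $z_n$ converges. Its limit solves $G(z)=y$ by continuity.

*Part 3.* Suppose that $\rho_n$ decreases to $\rho_\infty>0$. Choose $B_*\in\mathcal A$ and $h_*\in X$ such that $\zeta=r_0+B_*h_*$ has norm at most $\rho_\infty/4$. By (H1), there are $B_n\in\mathcal A$ with

$$r_n=B_n(z_n-z_0)-B_*h_*+\zeta. \tag{21}$$

The first two terms on the right have norm at most $2\rho_0$. Fix $M\ge\|h_*\|$ so large that $\rho_0/M\le t_0$ and $6\rho_0\,\eta(\rho_0/M)\le\rho_\infty/4$. Let $M_n=\max\{M,\|z_n-z_0\|\}$.

Take the inner product of (21) with $r_n$, and apply (15) to each of the first two terms, with $A=G'(z_n)$ and $t=\rho_0/M_n$. This gives

$$\rho_n^2\le2M_n\|d_n\|+6\eta(t)\big(\rho_0\rho_n+M_n\|d_n\|\big)+\tfrac14\rho_\infty\rho_n\le3M_n\|d_n\|+\tfrac12\rho_n^2 .$$

By (18), $M_n^2\le M^2+\rho_0^2T_n$. Consequently,

$$\sum_n\alpha_n\|d_n\|^2\ge\frac{\rho_\infty^4}{36}\sum_n\frac{\alpha_n}{M^2+\rho_0^2T_n}\ge\frac{\rho_\infty^4}{36}\int_0^\infty\frac{dT}{M^2+\rho_0^2T}=\infty .$$

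This contradicts (16). ∎

### 3.2. A Weighted Estimate

We now consider Case B. There are a rectangle $R=(0,\ell)\times(0,\pi)$, with coordinates $(s,\xi)$, and a conformal map $\Phi:R\to\Omega$ that takes the side $s=0$ to $O$ and the side $s=\ell$ to $\omega$. It satisfies

$$|\Phi'|\le C\ \text{ on }\overline R,\qquad |\Phi'|\ge c\,\xi(\pi-\xi)\ \text{ for }s=0\text{ and }s=\ell. \tag{22}$$

This is clear for the second geometry allowed in Case B. For smooth $\Gamma$, write $\Phi$ as a map from $R$ onto the disk followed by a Riemann map. By reflection, the first map is holomorphic near $\overline R$, and its derivative vanishes on $\overline R$ only at the four vertices, where it has simple zeros. The second map is $C^1$ on the closed disk with nonvanishing derivative, by the Kellogg–Warschawski theorem [20, Chapter 3].

Let $\theta$ be the first coordinate of $\Phi^{-1}$. It is harmonic, takes values in $[0,\ell]$, and equals $0$ on $O$ and $\ell$ on $\omega$. For $\tau\ge3$, define

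$$t(\tau)=\frac{e^{-\tau\ell}}{\tau\log\tau}.$$

LEMMA 2. *In Case B, there is a $\tau_0\ge3$, depending only on the geometry and $\beta_1$, with the following property. Let $W$ be a potential, let $\varphi\in L^2(\omega)$, and let $w\in H^1(\Omega)$ satisfy*

$$a(w,v)+(Ww,v)_\Omega=(\varphi,v)_\omega,\qquad\forall\,v\in H^1(\Omega).$$

*Then, for $\tau\ge\tau_0$,*

$$\|e^{-\tau\theta}w\|_\Omega\le C\log\tau\,\big(\|w\|_O+t(\tau)\|\varphi\|_\omega\big). \tag{23}$$

*The same holds with $\omega$ and $O$ exchanged and $\theta$ replaced by $\ell-\theta$.*

PROOF. By the conformal invariance of the Dirichlet integral, $v=w\circ\Phi$ belongs to $H^1(R)$ and solves

$$-\Delta v=q:=-|\Phi'|^2(W\circ\Phi)\,v .$$

Its Neumann data are $p=|\Phi'|\,\varphi\circ\Phi$ on $s=\ell$ and zero on the other sides. By (22),

$$|q|\le C|v|,\qquad \|p\|_{(0,\pi)}\le C\|\varphi\|_\omega,\qquad \int_0^\pi\xi(\pi-\xi)\,v(0,\xi)^2\,d\xi\le C\|w\|_O^2, \tag{24}$$

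and $\|e^{-\tau\theta}w\|_\Omega\le C\|e^{-\tau s}v\|_R$.

Expand $v$, $q$, and $p$ in the orthonormal cosine basis of $L^2(0,\pi)$. The coefficients satisfy

$$-v_k''+k^2v_k=q_k,\qquad v_k'(0)=0,\qquad v_k'(\ell)=p_k,\qquad k\ge0.$$

Let

$$M_k=\frac1\tau\left(e^{-\tau\ell}|p_k|+\|e^{-\tau s}q_k\|_{(0,\ell)}\right),\qquad M^2=\sum_kM_k^2,\qquad m=\int_0^\pi|v(0,\xi)|\,d\xi .$$

Note that $|v_k(0)|\le m$.

For $k\le\tau$, we solve the equation as an initial value problem:

$$v_k(s)=v_k(0)\cosh ks-\int_0^s\frac{\sinh k(s-s')}{k}\,q_k(s')\,ds',$$

where the kernel is $s-s'$ if $k=0$. The kernel increases with $k$, so it is at most $\tau^{-1}e^{\tau(s-s')}$. Hence

$$e^{-\tau s}|v_k(s)|\le m\,e^{-(\tau-k)s}+CM_k,\qquad k\le\tau. \tag{25}$$

For $k>\tau$, we solve it as a boundary value problem:

$$v_k(s)=\mathcal G_k(s,\ell)p_k+\int_0^\ell\mathcal G_k(s,s')q_k(s')\,ds'.$$

The Green's function satisfies

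$$\mathcal G_k(s,s')=\frac{\cosh(k\min\{s,s'\})\cosh(k(\ell-\max\{s,s'\}))}{k\sinh k\ell}\le\frac Cke^{-k|s-s'|}\le\frac C\tau e^{\tau(s-s')}.$$

Hence

$$e^{-\tau s}|v_k(s)|\le CM_k,\qquad k>\tau,\quad 0\le s\le\ell. \tag{26}$$

We have $\int_0^\ell e^{-2(\tau-k)s}\,ds\le C/(1+\tau-k)$ for $k\le\tau$, and there are at most $2\tau$ such indices. Parseval's identity, (25), and (26) therefore give

$$\|e^{-\tau s}v\|_R^2\le C(m^2\log\tau+M^2),\qquad \|v(0,\cdot)\|_{(0,\pi)}^2\le2\tau m^2+CM^2. \tag{27}$$

It remains to estimate $m$. Let $\epsilon=1/(16\tau)$. Apply the Cauchy–Schwarz inequality, using (24) on $(\epsilon,\pi-\epsilon)$ and the second bound of (27) on the two end intervals. This gives

$$m\le C(\log\tau)^{1/2}\|w\|_O+(2\epsilon)^{1/2}\left((2\tau)^{1/2}m+CM\right).$$

The coefficient of $m$ on the right is $1/2$, so

$$m\le C(\log\tau)^{1/2}\|w\|_O+C\tau^{-1/2}M.$$

Inserting this in the first bound of (27) and estimating $M$ by (24), we obtain

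$$\|e^{-\tau s}v\|_R\le C\log\tau\,\|w\|_O+\frac C\tau\left(e^{-\tau\ell}\|\varphi\|_\omega+\|e^{-\tau s}v\|_R\right).$$

For large $\tau$, the last term is absorbed on the left, and (23) follows. The final assertion follows by the reflection $s\mapsto\ell-s$. ∎

### 3.3. Proof of Theorem 1

We apply Theorem 2 with $\mathcal A=\{A_W: W\text{ a potential}\}$. Hypothesis (H1) was verified in Section 2.3, and the inequality in (13) is (16).

*Verification of (H2).* Let $w$ and $\lambda$ solve (8) and (9). In Case D, we have $\|w\|_\Omega\le\|A_Wh\|$ and $\|\lambda\|_\Omega\le\|A_V^*r\|$. So (10) gives (15) with $\eta(t)=(\beta_1-\beta_0)t$.

In Case B, let $\tau\ge\tau_0$ and $t=t(\tau)$. Let $\bar w\in H^1(\Omega)$ solve the problem of Lemma 2 with $\varphi$ equal to the first component of $h$. Then (5) applies to $e=w-\bar w$, so that

$$\|e\|_\Omega+\|e\|_\Gamma\le C\|[w]\|_{\Gamma_0}\le C\|A_Wh\|.$$

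In particular, $\|\bar w\|_O\le C\|A_Wh\|$. Since $e^{-\tau\theta}\le1$, Lemma 2 gives

$$\|e^{-\tau\theta}w\|_\Omega\le C\log\tau\,\big(\|A_Wh\|+t\|h\|\big). \tag{28}$$

The same argument applies to $\lambda$, with the two arcs exchanged, because $A_V^*r=(\lambda|_\omega,[\lambda])$. It gives

$$\|e^{-\tau(\ell-\theta)}\lambda\|_\Omega\le C\log\tau\,\big(\|A_V^*r\|+t\|r\|\big). \tag{29}$$

The product of the two weights is the constant $e^{-\tau\ell}$, and $e^{\tau\ell}\,t\,(\log\tau)^2=(\log\tau)/\tau$. Hence

$$\int_\Omega|w\lambda|\,d\Omega\le C\,\frac{\log\tau}{\tau}\,\big(\|A_Wh\|+t\|h\|\big)\big(\|r\|+t^{-1}\|A_V^*r\|\big).$$

Every $t\in(0,t(\tau_0)]$ equals $t(\tau)$ for some $\tau\ge\tau_0$, and $\log(1/t)\le C\tau$. By (10), condition (15) therefore holds with

$$\eta(t)=C\,(\log(1/t))^{-3/4}.$$

This function is nondecreasing, and $\eta^2/t$ is integrable at zero.

*Injectivity.* Suppose that $A_Wh=0$. In Case D, $w=0$ at once. In Case B, multiplying (28) by $e^{\tau\ell}$ gives $\|w\|_\Omega\le C\|h\|/\tau$ for all large $\tau$, so again $w=0$. By (8), $(h,Pv)=0$ for all $v\in H$. Testing with smooth functions in $\bar H$, and then with their restrictions to single subdomains, gives $h=0$.

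In the same way, using (29) in Case B, we find that $A_V^*$ is injective. Thus each member of $\mathcal A$ has dense range, and $G$ is injective by (11).

*Conclusion.* Part 1 follows from Part 3 of Theorem 2 and from (7).

If $\mathcal J(f^*)=0$, then $z^*=(f^*,\bar g(f^*))$ solves $G(z)=y$ by (6), and it is the only solution. Part 2 of Theorem 2 gives $z_n\to z^*$ and the stated rate. The states converge because $z\mapsto u(z)$ is Lipschitz.

Next, suppose that $f_n$ has a bounded subsequence. Along a further subsequence, $f_n\rightharpoonup f$, and $\bar u(f_n)$ converges weakly in $\bar H$ and strongly in $L^2(\Omega)$. Passing to the limit in (3) identifies the limit as $\bar u(f)$. By Part 1, $\mathcal J(f)\le\liminf\mathcal J(f_n)=0$, so $U$ is attainable. This completes Part 2.

Finally, let $z_0=0$ and $\gamma=1/T_n$. For any $\hat z\in X$, (17) gives

$$2T_n\mathcal E_{\sigma,\gamma}(z_n)=T_n\|r_n\|^2+\|z_n\|^2\le(2K+2)\left(T_n\|G(\hat z)-y\|^2+\|\hat z\|^2\right).$$

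The last factor is $2T_n\mathcal E_{\sigma,\gamma}(\hat z)$, so this is the first inequality in (14). By (7), this inequality, and (6), every $f$ satisfies

$$\mathcal J_\gamma(f_n)\le C\mathcal E_{\sigma,\gamma}(z_n)\le C\mathcal E_{\sigma,\gamma}(f,\bar g(f))\le C\mathcal J_\gamma(f).$$

This is the second. ∎

REMARK. Early stopping makes Algorithm 1 a regularization method from any starting guess. Let $U$ be attainable, and let $z_n^\epsilon$ be the iterates for a target within distance $\epsilon$ of $U$, computed with a fixed small step $\alpha$. Applying (17) from the index $m$ onward gives

$$\|z_n^\epsilon-z^*\|^2\le K\left(\|z_m^\epsilon-z^*\|^2+n\alpha\epsilon^2\right),\qquad n\ge m.$$

For fixed $m$, we have $z_m^\epsilon\to z_m$ as $\epsilon\to0$. Since $z_m\to z^*$, it follows that $z^\epsilon_{n(\epsilon)}\to z^*$ whenever $n(\epsilon)\to\infty$ and $n(\epsilon)\epsilon^2\to0$.

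## 4. EXAMPLES

In both examples we take $N=1$, so that $G(f)=\bar u(f)|_O$. The constants $c$ and $C$ are independent of the integer $k$.

### 4.1. Failure of the Tangential Cone Condition

Let $\Omega=(0,1)\times(0,\pi)$, with $O$ the side $x_1=0$ and $\omega$ the side $x_1=1$. Let $b(u)=u+u^2$ for $|u|\le1/4$, continued affinely as a $C^1$ function. Theorem 1 applies to this problem.

Take $f=\epsilon\cos kx_2$ with $k\ge1$, and let $u=\bar u(f)$. By the comparison principle, $|u|\le C\epsilon\le1/4$ for small $\epsilon$. Testing (3) with $\cos kx_2$ gives $\|u\|_\Omega\ge c\epsilon k^{-2}$. Testing it with $\cosh(1-x_1)$ gives

$$\sinh(1)\int_Ou\,d\Gamma=-\int_\Omega u^2\cosh(1-x_1)\,d\Omega .$$

Hence $\|G(f)\|\ge c\epsilon^2k^{-4}$. On the other hand, $G(0)=0$, and separation of variables gives $\|G'(0)f\|\le C\epsilon e^{-k}$. Thus, for each small $\epsilon$,

$$\frac{\|G(f)-G(0)-G'(0)f\|}{\|G(f)-G(0)\|}\to1\qquad\text{as }k\to\infty .$$

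So there is no ball about zero in which (1) holds with a constant less than one.

### 4.2. A Three-Dimensional Counterexample

Let $D=\{1<r<21,\ 0<\phi<\pi\}$ in polar coordinates. It is the image of a rectangle under the exponential map, so Theorem 1 holds on $D$ with $O=\{r=1\}$ and $\omega=\{r=21\}$. We now pose the same boundary control problem on $\Omega=D\times(0,\pi)$, with $O$ and $\omega$ the corresponding faces. Let $A$ denote the linear operator $G$ obtained for $b(u)=u$, and fix $0<\alpha\le\|A\|^{-2}$.

THEOREM 3. *For this three-dimensional problem and every $K>0$, there are a nonlinearity satisfying (2) with $(\beta_0,\beta_1,\beta_2)=(\frac12,\frac32,1)$, an attainable target, and an index $n$ with the following property. The first $n$ gradient steps of size $\alpha$ from $f_0=0$ satisfy the inequality in (13), but*

$$\mathcal J(f_n)>K\inf_f\mathcal J_{1/(n\alpha)}(f).$$

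PROOF. Angular modes grow like powers of $r$, whereas axial modes grow exponentially. We use the nonlinearity to convert an angular mode into an axial one.

*The nonlinearity.* Let $k$ be large, and let $Z$ solve

$$Z''+Z'/r=(1+4k^2/r^2)Z,\qquad Z(1)=1,\quad Z'(1)=0.$$

In the variable $s=\log r$, the equation reads $Z_{ss}=(4k^2+r^2)Z$. Comparison with hyperbolic cosines gives

$$\tfrac12r^{2k}\le Z\le Cr^{2k},\qquad ck\,21^{2k}\le Z'(21)\le Ck\,21^{2k}.$$

Let $u_1=Z(r)\cos2k\phi$, $f^*=Z'(21)\cos2k\phi$, $\Lambda=4^k/16$, and

$$D_k=\{2<r<2+1/k,\ \cos2k\phi>1/2\}\subset D.$$

On $D_k$, we have $4\Lambda\le u_1\le C\Lambda$. Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and $0\le\psi'\le2$. With $\chi$ the characteristic function of $D_k$, define

$$b(x,u)=u-\frac\Lambda4\,\chi\cos(kx_3)\,\psi(u/\Lambda).$$

For large $k$, this satisfies (2) with the stated constants.

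*The target.* Let $v$ solve $-\Delta v+(1+k^2)v=\Lambda\chi/4$ in $D$ with zero Neumann data. Then $0\le v\le\Lambda/4$, so $u_1+v\cos kx_3\ge2\Lambda$ on $D_k\times(0,\pi)$. This function is therefore $\bar u(f^*)$. We take its trace as the target:

$$U=U_1+U_2,\qquad U_1=\cos2k\phi,\qquad U_2=v|_{r=1}\cos kx_3 .$$

To bound $U_2$ from below, let $\zeta$ be the positive decreasing solution of

$$\zeta''+\zeta'/r=(1+k^2)\zeta,\qquad \zeta(1)=1,\quad \zeta'(21)=0.$$

The function $p=-\zeta'/\zeta$ satisfies $p'=p^2-p/r-1-k^2$, which is positive whenever $p\ge k+2$. Since $p(21)=0$, we have $0\le p\le k+2$. Hence $|\zeta'(1)|\le k+2$, and $\zeta\ge ce^{-k}$ on $D_k$. Green's formula gives

$$|\zeta'(1)|\int_{r=1}v\,d\Gamma=\frac\Lambda4\int_{D_k}\zeta\,dx.$$

Since $D_k$ has area at least $c/k$, we conclude that

$$ck^{-2}(4/e)^k\le\|U_2\|_O\le C\Lambda. \tag{30}$$

*The linear operator.* By separation of variables, $A^*Af^*=s_1^2f^*$, where

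$$s_1=\|U_1\|_O/\|f^*\|_\omega\le C\,21^{-2k}.$$

Both $A$ and $A^*$ preserve the form $h(\phi)\cos kx_3$. For such a control, the linear state is $w\cos kx_3$, where $-\Delta w+(1+k^2)w=0$ in $D$. Let $\tilde w=e^{k(21-r)}w$. Testing the equation with $e^{2k(21-r)}w$ gives

$$\|\tilde w\|_{H^1(D)}^2=(h,\tilde w)_{\{r=21\}}.$$

By the trace theorem, the norm of $A$ on these controls is at most $s_2=Ce^{-20k}$. Moreover, $\sup|w|\le C\|h\|$. This follows by comparison with the solution for $k=0$ and data $|h|$, together with the embedding $H^{3/2}(D)\subset L^\infty(D)$.

*The iteration.* Let $n=\lceil e^{12k}/\alpha\rceil$. The gradient iterates for the *linear* problem with target $U$ are

$$f_m=\left(1-(1-\alpha s_1^2)^m\right)f^*+h_m,\qquad h_m=\alpha\sum_{j<m}A^*(I-\alpha AA^*)^jU_2,$$

and $\|h_m\|\le m\alpha s_2\|U_2\|_O$. For $m\le n$, their states on $D_k\times(0,\pi)$ are bounded in modulus by

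$$C\Lambda\,n\alpha\,(s_1^2+s_2)\le C\Lambda\left((e^{12}/21^4)^k+e^{-8k}\right).$$

Since $e^{12}<21^4$, this is less than $\Lambda$ for large $k$. Along these states, therefore, $b(x,u)=u$ and $b_u=1$. The linear and nonlinear iterations thus coincide up to step $n$. The inequality in (13) holds because $\alpha\le\|A\|^{-2}$.

The $\cos kx_3$ component of the last residual is $Ah_n-U_2$, and $\|Ah_n\|_O\le n\alpha s_2^2\|U_2\|_O\le\frac12\|U_2\|_O$. By (30),

$$\mathcal J(f_n)\ge ck^{-4}(4/e)^{2k},\qquad \mathcal J_{1/(n\alpha)}(f^*)=\frac{\|f^*\|_\omega^2}{2n\alpha}\le Ck^2\,21^{4k}e^{-12k}.$$

The ratio of these two quantities is at least $ck^{-6}(16e^{10}/21^4)^k$. It tends to infinity because $16e^{10}/21^4>1.8$. ∎

Thus Part 3 of Theorem 1, with a constant that depends on $b$ only through the bounds in (2), is false in three dimensions. The example does not decide whether Parts 1 and 2 hold there.
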